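\documentclass{llncs}
\usepackage{times}
\usepackage{latexsym}
\usepackage{amsmath,amssymb}

\newcommand{\pf}{\noindent{\bf Proof:\ \ }}
\newcommand{\pfend}{\mbox{$\Box$}\medskip}
\newcommand{\E}{\mathbb{E}}

\title{Online cake cutting two agents at a time:\\
tight competitive ratios for random arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Walsh introduced online cake cutting procedures that are weakly
proportional and immediately envy free, and whose utilitarian
competitive ratio for $n$ agents is at most $n^2$. We determine how
far this bound can be improved when, as in online cut-and-choose, two
agents are present at a time. Agents report piecewise constant
densities on arrival, pieces may be disconnected, and the benchmark is
the largest total value of any division. With worst case arrivals,
every deterministic weakly proportional procedure has ratio
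$(\frac12-o(1))n^2$. With arrivals in random order, the best ratio of
a randomized procedure is $\Theta(\sqrt{n/\log n})$ if both fairness
properties are required, and $\Theta((n/\log n)^{1/3})$ if only weak
proportionality is required. Both lower bounds hold even for
valuations drawn independently from a known distribution. The first
also holds with any larger constant number of agents present.
\end{abstract}

\section{Introduction}

\begin{quote}
{\em A queue has formed for your cake, and the kitchen has two chairs.
Whenever you serve one of the two seated guests, the next guest sits
down. Nobody should leave with less than a fair share of what they
found on the table, or watch someone else walk off with a better
plate. Can you still get the icing to the people who love icing?}
\end{quote}

Walsh \cite{walsh} modelled such situations as {\em online} cake
cutting. He called the two demands weak proportionality and immediate
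envy freeness, and gave three procedures that meet them: online
versions of cut-and-choose and the moving knife, and a procedure
called mark-and-choose. For the first two, he showed that the total
value is within a factor $n^2$ of what can be achieved offline. His
experiments on random valuations were much more encouraging than this
bound. Is the factor $n^2$ a weakness of these procedures, or is it
forced by the fairness properties? And how well can any fair procedure
do on random inputs?

We answer both questions for procedures that, like all of Walsh's
worked examples, have two agents present at a time. We measure total
value against that of the best division, fair or not. With worst case
arrivals, no deterministic weakly proportional procedure improves on
the order $n^2$. With random arrivals, the choice of procedure matters
a great deal:

\begin{center}
\begin{tabular}{l@{\qquad}l}
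\hline
Two agents present, random arrivals & Competitive ratio\\
\hline
Walsh's three procedures & $\Omega(n/\log n)$\\
Best procedure with both properties & $\Theta(\sqrt{n/\log n})$\\
Best weakly proportional procedure & $\Theta((n/\log n)^{1/3})$\\
\hline
\end{tabular}
\end{center}

Both optimal ratios are smaller than the factor $\Theta(\sqrt n)$ that
ordinary proportionality costs offline \cite{ckkk}. They are
determined by the agent who is kept waiting. This agent limits how
much can be handed to anyone else, since everyone still to come might
have the same tastes. Our lower bounds quantify this limit. Our
procedures reach it by keeping an agent with unusual tastes waiting,
and serving the others from the parts of the cake that this agent
cares less about.

The new procedures are randomized, but they are exactly fair on every
input and for every outcome of their coins. Unlike Walsh's procedures,
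they ask each agent for a complete (piecewise constant) density, and
they hand out pieces made of many intervals.

\section{Online cake cutting}

The cake is $[0,1)$. A {\em piece} is a finite union of half-open
intervals, and $|X|$ is the length of the piece $X$. Agent $i$ has a
piecewise constant density $f_i\ge0$ with integral 1, and values $X$
at $v_i(X)=\int_X f_i$. A procedure knows $n$, and learns $f_i$ when
agent $i$ arrives. We take reports at face value. We write
$H_n=\sum_{m=1}^n 1/m$. In asymptotic statements, $n$ is sufficiently
large and the hidden constants are absolute.

\begin{definition}[Seats]
A procedure with $k$ {\em seats} runs in rounds $m=n,n-1,\ldots,1$.
The first $k$ agents arrive at the start of round $n$. One more agent
arrives at the start of each round $m$ with $k\le m<n$. In every
round, one of the agents present is given a piece of the remaining
cake and departs. We write $R_m$ for the cake remaining at the start
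of round $m$. The agent served in round 1 receives $R_1$.
\end{definition}

Note that rounds count down, so that $m$ agents are unserved at the
start of round $m$. Online cut-and-choose and mark-and-choose have two
seats. The online moving knife procedure is defined for any $k\ge2$.
We use the following properties from \cite{walsh}.

\begin{description}
\item[Weak proportionality:] An agent $i$ who arrives in round $m$
receives value at least $v_i(R_m)/m$. We call this their
{\em entitlement}.
\item[Immediate envy freeness:] Each agent likes their own piece at
least as much as every piece handed out while they are present.
\end{description}

A randomized procedure has one of these properties iff it has it for
every input and every outcome of its coins.

The {\em welfare} of a division is the sum of the values that the
agents give to their own pieces. The largest possible welfare is
\[ W=\int_0^1\max_i f_i(x)\,dx,\qquad 1\le W\le n. \]

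\begin{definition}[Competitive ratio]
The {\em worst case ratio} of a deterministic procedure is the
supremum, over all sequences of valuations, of $W$ divided by the
welfare. The {\em random order ratio} of a procedure is the supremum,
over all collections of $n$ valuations, of $W$ divided by the expected
welfare when the agents arrive in uniformly random order. Its
{\em ratio on a distribution} is $\E[W]$ divided by the expected
welfare when valuations are drawn independently from that
distribution.
\end{definition}

Independent draws arrive in random order, so the ratio on any
distribution is at most the random order ratio. We prove lower bounds
for the former, allowing the procedure to know the distribution, and
upper bounds for the latter. Walsh's bound of $n^2$ holds against the
benchmark $W$. His experiments instead compare each procedure with its
own offline version. Our ratios include the cost of being fair as well
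as the cost of being online.

\section{Worst case arrivals}

Weak proportionality leaves no freedom when the unserved agents agree
about the remaining cake.

\begin{lemma}\label{lem:same}
Consider a run of a weakly proportional procedure with $k\ge2$ seats.
Suppose that, on subsets of $R_m$, the valuations of the last $m$
agents to be served are positive multiples of one valuation $v$.
Suppose that those of them who arrived before round $m$ each receive
$v$-value at least $v(R_m)/m$. Then all $m$ receive $v$-value exactly
$v(R_m)/m$.
\end{lemma}
\pf
Let $u_j=v(R_j)/j$. Every agent present in a round $j\le m$ receives
$v$-value at least $u_l$ for some $l$ with $j\le l\le m$. If
$u_m\ge\cdots\ge u_j$, the piece handed out in round $j$ is therefore
worth at least $u_j$, and so $u_{j-1}\le u_j$. By induction,
$u_m\ge\cdots\ge u_1$. Suppose one of these inequalities is strict,
and take the least $j$ with $u_j<u_{j+1}$. As $u_1=\cdots=u_j$, the
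last $j$ agents each receive exactly $u_j$. But one of them was
present in round $j+1$, and so receives at least $u_{j+1}$. This is a
contradiction. Hence all the $u_j$ are equal.
\pfend

Walsh remarks that his procedures can lose a factor of order $n^2$.
In fact, this is true of every deterministic alternative with a
constant number $k\ge2$ of seats.

\begin{proposition}\label{prop:worst}
For $2\le k<n$, every deterministic weakly proportional procedure with
$k$ seats has worst case ratio between $n(n-k)/k$ and $n^2/k$.
\end{proposition}
\pf
The first $k$ agents each receive at least $1/n$, and $W\le n$. This
gives the upper bound. For the lower bound, let the first $k$ agents
have density 1. They determine the first piece $S$ to be handed out.
Lemma~\ref{lem:same}, applied to the input in which all agents have
density 1, shows that $|S|=1/n$. Now split $S$ into $n-k$ parts of
equal length, one for each later agent. Each later agent spreads value
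$1-\varepsilon$ evenly over their part, and value $\varepsilon$ evenly
over the whole cake. On $R_{n-1}$, all valuations are multiples of
length. By Lemma~\ref{lem:same}, everyone receives length $1/n$. The
welfare is at most $k/n+\varepsilon$, while
$W\ge(n-k)(1-\varepsilon)$. Let $\varepsilon$ tend to 0.
\pfend

\section{Random arrivals}

All our lower bounds use one family of distributions. It is a diluted
version of the example that Caragiannis {\it et al.} use for the
offline price of proportionality \cite{ckkk}. Fix an integer
$1\le s\le n$ and a real $0<\delta\le\frac12$. Under the distribution
$D(s,\delta)$, for each $j=1,\ldots,s$, an agent has with probability
$1/n$ the density
\[ 1-\delta+\delta s\,\mathbf{1}_{[(j-1)/s,\;j/s)} . \]
We call such an agent a {\em specialist}. With the remaining
probability $1-s/n$, the agent is {\em uniform} and has density 1.
Each kind of specialist appears with probability
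$1-(1-1/n)^n\ge\frac12$. Hence
\begin{equation}\label{eq:opt}
\E[W]\ge\delta s/2 .
\end{equation}

\subsection{Existing procedures}

\begin{proposition}
With independent and identically distributed valuations, online
cut-and-choose, online moving knife and online mark-and-choose each
have expected welfare at most $H_n+1$. Their ratio on $D(n,\frac12)$
is thus $\Omega(n/\log n)$.
\end{proposition}
\pf
In the moving knife and mark-and-choose procedures, the agent served
in round $m$ receives $1/m$ of their value for $R_m$. The welfare is
thus at most $H_n$. In cut-and-choose, the waiting agent cuts a slice
worth at most $1/m$ to them before the next agent arrives, and one of
the two leaves with it. Agents who take their own slice, together with
the last agent, contribute at most $H_n$. A slice is independent of
the valuation of the agent to whom it is offered. Its expected value
to that agent is therefore its expected value under the mean
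valuation. As the slices are disjoint, these expectations sum to at
most 1. The bound on the ratio follows from (\ref{eq:opt}).
\pfend

\subsection{Weak proportionality}

\begin{proposition}\label{prop:lowwp}
There is a distribution on which every weakly proportional procedure
with two seats, deterministic or randomized, has ratio
$\Omega((n/\log n)^{1/3})$.
\end{proposition}
\pf
Fix the coins and any input from $D(s,\delta)$. For $2\le m<n$,
consider the agent left waiting after round $m+1$. Suppose they have
valuation $v$ and arrived in round $l>m$. Then
\begin{equation}\label{eq:wait}
v(R_m)/m\ \ge\ v(R_l)/l .
\end{equation}
Indeed, the run so far would be the same if all later agents had
valuation $v$. If (\ref{eq:wait}) failed, the waiting agent would then
have to receive more than $v(R_m)/m$, contrary to
Lemma~\ref{lem:same}.

Let $d=\delta/(1-\delta)$. Whether the agent is uniform or a
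specialist, we have $v(X)=(1-\delta)(|X|+d\,\nu(X))$ for some
probability measure $\nu$. Since $R_m\subseteq R_l$,
\[ d\,(1-\nu(R_m))/m\ \ge\ d\,(1-\nu(R_l))/l . \]
Dividing (\ref{eq:wait}) by $1-\delta$ and adding this inequality
gives $(|R_m|+d)/m\ge(|R_l|+d)/l$. This no longer depends on the
waiting agent's tastes. By induction over the rounds,
$(|R_m|+d)/m\ge(1+d)/n$ for all $m\ge2$. A uniform agent arriving in
round $m$ therefore receives length at least $1/n-d/m$.

The sum of $1/m$ over the arrival rounds of all the agents is at most
$H_n$. So, if there are $N$ specialists, they share a length of at
most $N/n+dH_n$. Their densities are at most $1+\delta s$, and
$\E[N]=s$. As $d\le2\delta$, the expected welfare is at most
\[ 1+\delta s\,(s/n+2\delta H_n). \]
Take $Q=(n/H_n)^{1/3}$, $s=\lceil n/Q\rceil$ and $\delta=Q/s$. The
expected welfare is then at most 5, while $\E[W]\ge Q/2$ by
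(\ref{eq:opt}).
\pfend

\subsection{Immediate envy freeness}

Weak proportionality limits the total amount given to specialists.
Adding immediate envy freeness limits each individual piece.

\begin{proposition}\label{prop:lowef}
There is a distribution on which, for $2\le k<n$, every weakly
proportional and immediately envy free procedure with $k$ seats,
deterministic or randomized, has ratio
$\Omega(\frac1k\sqrt{n/\log n})$.
\end{proposition}
\pf
Fix the coins. Let $S$ be the piece handed out in round $m+1$, where
$m\ge k$. Let $v$ be the valuation of an agent who sees this and
stays, and let $\tau=v(S)$. We claim that $\tau\le(k-1)/m$. To prove
this, we may suppose that all later agents have valuation $v$.

In each round $j$ with $k\le j\le m$, there is an agent present who
arrived before round $j$, has valuation $v$, and receives at least
$\tau$. This holds for $j=m$ by immediate envy freeness. If such an
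agent is served in round $j$, the agent arriving in round $j$ sees
their piece, and so takes over the role.

Let $y_j=\tau+\sum_{l=k}^{j}v(R_l)/l$, so that $y_{k-1}=\tau$. The
agent just described and those arriving in rounds $j,\ldots,k$ are
distinct, and are all served from $R_j$. Weak proportionality gives
$v(R_j)\ge y_j$. Hence $y_j-y_{j-1}\ge y_j/j$, that is,
$y_j/j\ge y_{j-1}/(j-1)$. It follows that
$1/m\ge y_m/m\ge\tau/(k-1)$, as claimed.

Now use $D(s,\frac12)$ with $s=\lfloor\sqrt{n/H_n}\rfloor$. All
densities are at least $\frac12$. By the claim, the piece handed out
in round $m$ has length at most $4k/m$ (this is trivial for $m\le k$).
The value of this piece to a specialist exceeds its length by at most
$\phi(m)=\min\{1,2ks/m\}$.

As there are only $k$ seats, the $j$th specialist to depart does so
before the $(j+k)$th specialist arrives. The sum of $\phi$ over the
specialists' departure rounds is thus at most $k$ plus its sum over
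their arrival rounds. Each agent is a specialist with probability
$s/n$. The expected welfare is therefore at most
\[ 1+k+\frac sn\cdot 2ksH_n\ \le\ 1+3k, \]
while $\E[W]\ge s/4$ by (\ref{eq:opt}).
\pfend

The next three sections give the procedures that we will combine to
match these bounds. All of them have two seats. The {\em newcomer} in
a round is the latest agent to have arrived.

\section{Online equal shares}

Our procedures maintain a partition of the cake into intervals called
{\em cells}. When an agent arrives, we refine the cells by a fixed
rule so that this agent has constant density on each cell, and values
each cell at most $n^{-7}$. The cells depend only on the valuations
seen so far.

\begin{definition}[Portion]
For $0\le q\le1$, a $q$-{\em portion} of a piece $X$ is a piece
$Y\subseteq X$ with $|Y\cap J|=q|X\cap J|$ for every cell $J$. To draw
a {\em random} $q$-portion, we join the intervals of $X\cap J$ into a
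circle and take an arc of relative length $q$ with a uniformly random
starting point, independently for each cell $J$.
\end{definition}

Every agent $i$ who has already arrived values a $q$-portion of $X$ at
exactly $qv_i(X)$. A random $q$-portion contains each point of $X$
with probability $q$.

The {\em equal shares} procedure gives the newcomer in each round
$m\ge2$ a random $\frac1m$-portion of $R_m$. It is an online form of
the random perfect partitions used in \cite{clpp,mt}.

\begin{proposition}\label{prop:equal}
The equal shares procedure is weakly proportional and immediately envy
free. Its expected welfare is 1.
\end{proposition}
\pf
Once agent $i$ has arrived, $v_i(R_m)/m$ stays constant, and every
piece handed out is worth exactly this much to $i$. Each point lies in
$R_m$ with probability $\prod_{l=m+1}^n(1-1/l)=m/n$. Each agent's
expected entitlement is therefore $1/n$.
\pfend

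Note that this proof does not depend on which of the two agents
present takes each portion.

\section{Hosting by the first agent}

To do better, we need to recognize the agents who value some part of
the cake most. We apply the sampling rule for the secretary problem
\cite{dynkin} at every point. Each agent is given an independent
uniform label in $[0,1]$ to break ties. Agent $i$ {\em beats} agent
$j$ at $x$ iff $f_i(x)>f_j(x)$, or these are equal and $i$ has the
larger label.

\begin{definition}[Claim]
The {\em sample} consists of the first $n_0=\lfloor n/8\rfloor$
agents. The {\em claim} $C_i$ of a later agent $i$ is the set of
points at which $i$ is the first agent to beat the whole sample.
Agents in the sample have empty claims.
\end{definition}

Claims are disjoint. The claim $C_i$ is known when $i$ arrives, and
from then on is a union of cells.

We need some notation for the analysis. We can regard the labels as
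drawn before the agents are shuffled, and we fix them from now on. Let
$O_i$ be the set of points at which $i$ beats all other agents, and
let $w_i=v_i(O_i)\le1$. Then $\sum_iw_i=W$. Let $\theta$ be a weighted
median of the $w_i$. That is, the {\em light} agents (those with
$w_i\le\theta$) and the {\em heavy} agents (those with $w_i\ge\theta$)
each contribute at least $W/2$ to this sum. An agent may be both. Note
that $1/(2n)\le\theta\le1$. For any agent $h$, let
\[ O_i^h=\{x\in O_i\ :\ f_i(x)\ge (W/8)f_h(x)\}. \]
As the sets $O_i$ are disjoint and $f_h$ has integral 1,
\begin{equation}\label{eq:cheap}
v_h(O_i^h)\le\frac{8w_i}{W},\qquad
\sum_{i\ \mathrm{light}}v_i(O_i^h)\ge\frac W2-\frac W8=\frac{3W}8 .
\end{equation}
The procedures do not know $W$, $\theta$ or these sets.

In the {\em first host} procedure, the first agent $h$ waits until the
end. In each round $m\ge2$, we find a piece $X\subseteq C_i\cap R_m$
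of greatest value to the newcomer $i$ subject to $v_h(X)\le1/n$. This
is a fractional knapsack problem over the cells. If
$v_i(X)>v_i(R_m)/m$, the newcomer departs with $X$. Otherwise they
depart with a random $\frac1m$-portion of $R_m$.

\begin{proposition}\label{prop:first}
The first host procedure is weakly proportional and immediately envy
free. If $W\ge8$, its expected welfare in random order is
$\Omega(W\min\{1,W/(\theta n)\})$.
\end{proposition}
\pf
Newcomers receive their entitlement and see no other agent served. Let
$u_m=v_h(R_m)/m$, so that $u_n=1/n$. By induction, the piece handed
out in round $m$ is worth at most $u_m$ to $h$, and $u_{m-1}\ge u_m$.
As $h$ receives $u_1$, both properties hold.

Condition on $h$, and fix a light agent $i\ne h$. Let
$q=\min\{1,W/(8\theta n)\}$. By (\ref{eq:cheap}), a $q$-portion of
$O_i^h\cap C_i\cap R_m$ is a feasible choice of $X$ when $i$ arrives.
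With probability at least $\frac15$, the position of $i$ in the
arrival order is between $n/4$ and $n/2$. Given such a position, a
point $x\in O_i^h$ lies in $C_i$ with probability at least $\frac15$,
since it is enough that the best of $i$'s predecessors at $x$ is in
the sample. Before $i$ arrives, points of $C_i$ are removed only by
random portions. So $x$ then remains with probability at least
$m/n\ge\frac12$. Hence $i$ receives expected value at least
$qv_i(O_i^h)/50$. By (\ref{eq:cheap}), these values sum to at least
$q(3W/8-1)/50$.
\pfend

\section{Hosting by a chosen agent}

The first agent may be a poor host. An agent who cares a lot about
cake that few others want can afford to be more generous.

\begin{example}
Suppose the host puts half of their value on a very thin strip of
icing, and spreads the other half evenly. A uniform newcomer in round
$m$ can be served without touching the icing. This costs the host
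about $|R_m|/(2m)$. However, the host's share of what remains is about
$(|R_m|+1)/(2m)$. There is thus about $1/(2m)$ to spare in round $m$,
which is much more than $1/n$ in late rounds. Such spare amounts add
up to a harmonic sum, and this is the source of the logarithms in our
ratios.
\end{example}

\subsection{The procedure}

The {\em chosen host} procedure has an opening and a main phase. It
comes in a {\em cautious} and a {\em bold} version. Let $M=n-2n_0+1$,
and note that $M\ge3n/4$.

\begin{description}
\item[Opening:]
In each round $m>M$, we hand out a random $\frac1m$-portion of $R_m$.
The agents arriving in these rounds are the sample, followed by $n_0$
{\em candidates}. Candidate $j$ has weight $a_j=v_j(C_j\cap R_M)$.
This is known in the round $m$ in which $j$ arrives, since it equals
$(M/m)\,v_j(C_j\cap R_m)$. All other agents have weight 0. A newcomer
$j$ with positive weight stays with probability $a_j$ divided by the
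total weight so far (including $a_j$), in which case the waiting agent
takes the portion. Otherwise the newcomer takes it.
\end{description}

This is weighted reservoir sampling \cite{chao}. Let $Z=\sum_ja_j$. As
claims are disjoint, $Z\le W$. If $Z=0$, we finish by equal shares.
Otherwise, the agent $h$ waiting after the opening is the {\em host},
and waits until the end. Given the order and the opening portions,
$h=j$ with probability $a_j/Z$. We write
\[ a=a_h,\qquad A_m=C_h\cap R_m,\qquad u_m=v_h(R_m)/m . \]
We call $A_m$ the {\em reserve}. The host's entitlement is $u_M$.

In the main phase, we also maintain a random piece $B_m\subseteq R_m$
called the {\em core}, starting from $B_M=R_M$. Its purpose is to give
us a part of the remaining cake that does not depend on who the host
is.

\begin{description}
\item[Main phase:]
In each round $m=M,\ldots,2$, we serve the newcomer $i$ as follows.
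\begin{enumerate}
\item Form $B_{m-1}$ by deleting from $B_m$ a random
$\frac2m$-portion, and then deleting $C_i$.
\item Call the round {\em good} iff
\[ v_h(A_m)\ge\frac a2\quad\mbox{and}\quad
v_i(A_m)\le\frac a4\,v_i(R_m\setminus A_m). \]
\item If the round is not good, give $i$ a $\frac1m$-portion of $R_m$
that avoids $B_{m-1}$.
\item If the round is good, give $i$ the union of two pieces. The
first is a $\frac{1+a/4}{m}$-portion of $R_m\setminus A_m$ that avoids
$B_{m-1}$. The second is the {\em bonus}. This is a piece
$X\subseteq C_i\cap R_m$ of greatest value to $i$ subject to
\[ v_h(X)\le\frac a{8m}+z_m . \]
In the cautious version, $z_m=0$. In the bold version,
\[ z_m=\min\Big\{\frac{a\,n\,v_h(C_i)}{1600\,m},\
(m-1)(u_m-u_M)\Big\}. \]
\end{enumerate}
\end{description}

The required portions exist. In each cell $J$, the new core occupies
at most a fraction $1-2/m$ of $R_m\cap J$, and we need at most a
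fraction $2/m$ of $R_m\cap J$. The bonus also avoids the new core, so
$B_{m-1}\subseteq R_{m-1}$. The next proof shows that $z_m\ge0$.

\begin{proposition}\label{prop:fair}
Both versions of the chosen host procedure are weakly proportional.
The cautious version is also immediately envy free.
\end{proposition}
\pf
The opening and the case $Z=0$ are covered by the proof of
Proposition~\ref{prop:equal}. A newcomer in the main phase sees no
other agent served. They receive their entitlement, since in a good
round $(1+a/4)\,v_i(R_m\setminus A_m)\ge v_i(R_m)$.

It remains to consider the host. If round $m$ is not good, the piece
handed out is worth $u_m$ to the host, and $u_{m-1}=u_m$. If it is
good, the host values the portion at most
\[ \frac{(1+a/4)(v_h(R_m)-a/2)}{m}\ \le\ u_m-\frac a{4m}. \]
Including the bonus, the piece is worth at most $u_m-a/(8m)+z_m$.
Hence
\begin{equation}\label{eq:account}
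u_{m-1}\ \ge\ u_m+\frac{a}{8m(m-1)}-\frac{z_m}{m-1}.
\end{equation}
By the choice of $z_m$, we have $u_m\ge u_M$ throughout. So the host
receives $u_1\ge u_M$. In the cautious version, $u_{m-1}\ge u_m$, and
the piece handed out in round $m$ is worth at most $u_m\le u_1$ to the
host. Pieces that the host saw in the opening are worth $u_M\le u_1$.
\pfend

\subsection{Protecting the reserve}

We next show that few newcomers care much about the reserve. Write
$i_l$ for the newcomer in round $l$, and let
\[ \rho_m=\prod_{l=m+1}^{M}\Big(1-\frac2l\Big)=\frac{m(m-1)}{M(M-1)}. \]
Condition on the whole arrival order and on the opening portions. By
construction, the cores then have three properties.
\begin{enumerate}
\item[(a)] They are independent of $h$.
\item[(b)] They evolve independently within the different cells that
exist at the end of the opening.
\item[(c)] A point of $R_M$ outside the claims of
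$i_M,\ldots,i_{m+1}$ lies in $B_m$ with probability $\rho_m$.
\end{enumerate}
Call round $l$ {\em risky} for candidate $j$ iff
\[ v_{i_l}(C_j\cap R_M)\ >\ \frac{a_j}4\sum_{g\ne j}v_{i_l}(C_g\cap B_l), \]
where $g$ ranges over the other candidates. We have
$A_l\subseteq C_h\cap R_M$, and the sets $C_g\cap B_l$ with $g\ne h$
are disjoint subsets of $R_l\setminus A_l$. So a round that is not
risky for $h$ meets the second condition for being good.

\begin{lemma}\label{lem:risky}
Given the order and the opening portions, for $2\le l\le M$,
\[ \sum_j a_j\Pr(\mbox{round $l$ is risky for $j$})\ \le\ 200/\rho_l . \]
\end{lemma}
\pf
Let $y_j=v_{i_l}(C_j\cap R_M)$. Only candidates with $a_j>0$ and
$y_j>0$ contribute. Number them $1,2,\ldots$ so that $y_j/a_j$ is
non-increasing. Let
\[ \xi_j=\frac{a_j}{y_j}\,v_{i_l}(C_j\cap B_l),\qquad
P_j=\sum_{g<j}a_g . \]
The $\xi_j$ lie in $[0,1]$. By (b) and (c), they are independent with
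means $\rho_la_j$. If the round is risky for $j$, then
\[ y_j>\frac{a_j}4\sum_{g<j}\frac{y_g}{a_g}\,\xi_g
\ge\frac{y_j}4\sum_{g<j}\xi_g , \]
and so $\sum_{g<j}\xi_g<4$. As $\exp(-t)\le1-t/2$ on $[0,1]$, we have
$\E[\exp(-\xi_g)]\le\exp(-\rho_la_g/2)$. By Markov's inequality, the
round is risky for $j$ with probability at most
$\exp(4-\rho_lP_j/2)$. Since $a_j\le1$,
\[ \sum_ja_j\exp(4-\rho_lP_j/2)\le
\exp(9/2)\int_0^\infty\exp(-\rho_lt/2)\,dt\le 200/\rho_l . \]
\pfend

\subsection{Welfare}

\begin{proposition}\label{prop:chosen}
Suppose $W\ge n^{1/4}$. Let $\lambda=\min\{W,n^{3/4}\}$ for the
cautious version, and $\lambda=\min\{\theta n,n^{3/4}\}$ for the bold
version. In random order, the chosen host procedure has expected
welfare $\Omega(\lambda W\log n/n)$.
\end{proposition}
\pf
Fix a round $m$ with $n^{19/20}\le m\le n/4$. Let $i=i_m$ and
$\rho=\rho_m\ge\frac12n^{-1/10}$. We show that $i$ receives expected
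value $\Omega(\lambda W/(mn))$. Summing over $m$ then gives the
result. As $i$ is a uniformly random agent, $\E[w_i]=W/n$.

For a random variable $Y\ge0$, let $\E^*[Y]=\E[YZ/W]\le\E[Y]$. Given
the order and the opening portions, $\E^*$ gives weight $a_j/W$ to the
event $h=j$. It gives no weight to the case $Z=0$.

\smallskip\noindent{\em Step 1: a valuable target.}
The {\em runner-up} at a point is the second best of all $n$ agents
there. If $i$ is light, let $T_j$ be the set of points of
$O_i^j\cap R_M$ whose runner-up is in the sample. Otherwise let $T_j$
be empty. Note that $T_j\subseteq C_i$. Put $\eta=1/20000$. Let
$T=T_h$ if $a\ge\eta\theta$, and let $T$ be empty otherwise. We claim
that
\begin{equation}\label{eq:target}
\E^*[v_i(T)]\ \ge\ \eta W/n .
\end{equation}
For heavy $j$, we have
$a_j\mathbf{1}[a_j\ge\eta\theta]\ge a_j-\eta w_j$. As
$v_i(T_j)\le w_i$, it follows that
\begin{equation}\label{eq:pairs}
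\E^*[v_i(T)]\ \ge\ \frac1W\sum_{j\ \mathrm{heavy}}\E[a_j\,v_i(T_j)]
-\frac{\eta W}n .
\end{equation}
Fix a heavy agent $j$, a light agent $g\ne j$, a point $y\in O_j$, and
a point $x\in O_g^j$ whose runner-up $r$ is not $j$. Let $r'$ be the
best agent at $y$ other than $j$ and $g$ (possibly $r'=r$). Consider
the event that $i=g$, that $j$ is a candidate, and that $r$ and $r'$
are in the sample. It has probability at least
$(1-o(1))/(8^3n)\ge1/(600n)$, and it implies $y\in C_j$. Given the
order, each of $x$ and $y$ lies in $R_M$ with probability
$M/n\ge\frac34$, so both do with probability at least $\frac12$. Thus,
with probability at least $1/(1200n)$, the point $y$ counts towards
$a_j$, while $i=g$ and $x\in T_j$.

We integrate this bound against $f_j(y)f_g(x)$, and sum over $j$ and
$g$. Let $b_j$ be the integral of the largest density over the points
whose runner-up is $j$, so that $\sum_jb_j=W$. By (\ref{eq:cheap}),
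the total mass over which we integrate is at least
\[ \sum_{j\ \mathrm{heavy}}w_j\Big(\frac{3W}8-1-b_j\Big)
\ \ge\ \frac W2\Big(\frac{3W}8-1\Big)-W\ \ge\ \frac{W^2}8 . \]
The sum in (\ref{eq:pairs}) is therefore at least $W^2/(9600n)$, which
proves (\ref{eq:target}).

\smallskip\noindent{\em Step 2: earlier claims are cheap for the host.}
Let $F$ be the event that
\[ \sum_{l=m+1}^{M}\frac{n\,v_h(C_{i_l})}{l(l-1)}\ \le\ \frac{12}m . \]
Condition on the whole opening (including $h$) and on $i$. This
determines $T$ and $Z$, and leaves the other agents in uniformly
random order. As claims are disjoint, the terms with $l>n/2$ sum to at
most $4/(n-2)\le2/m$. For $l\le n/2$, a point lies in $C_{i_l}$ only
if $i_l$ is the best of $i_M,\ldots,i_l$ there. This has probability
$1/(M-l+1)\le4/n$. So the terms with $l\le n/2$ have expected sum at
most $4/m$. By Markov's inequality, $F$ has conditional probability at
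least $\frac12$. The event $F$ depends only on the order and $h$.
Hence, by (a), (c) and (\ref{eq:target}),
\begin{equation}\label{eq:survive}
\E^*[\mathbf{1}_F\,v_i(T\cap B_m)]=\rho\,\E^*[\mathbf{1}_F\,v_i(T)]
\ \ge\ \frac{\eta\rho W}{2n}.
\end{equation}

\smallskip\noindent{\em Step 3: discarding unlikely events.}
Let $\Delta$ be the sum of $1/l$ over the rounds $l$ with
$m\le l\le M$ that are risky for $h$. Let $G$ be the event that round
$m$ is not risky for $h$, that $\Delta\le\frac14$, and that
\begin{equation}\label{eq:conc}
v_h(T\cap B_m)\ \le\ \rho\,v_h(T)+n^{-3}.
\end{equation}
Condition on the order and the opening portions. By
Lemma~\ref{lem:risky} and Markov's inequality, $\E^*$ gives weight at
most $200(1+4H_n)/(\rho W)$ to the failure of one of the first two
conditions. Given $h$ as well, $v_h(T\cap B_m)$ has mean
$\rho\,v_h(T)$. By (b), its variance is at most
$\sum_Jv_h(J)^2\le n^{-7}$, where $J$ ranges over the cells at the end
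of the opening. By Chebyshev's inequality, (\ref{eq:conc}) fails with
probability at most $1/n$. Now $v_i(T\cap B_m)\le w_i$, and $w_i$ is
determined by the order. So the complement of $G$ contributes at most
\[ \frac Wn\Big(\frac{200(1+4H_n)}{\rho W}+\frac1n\Big)
=o\Big(\frac{\rho W}n\Big) \]
to the left side of (\ref{eq:survive}). Here we use
$\rho^2W\ge\frac14n^{1/20}$. Therefore
\begin{equation}\label{eq:both}
\E^*[\mathbf{1}_{F\cap G}\,v_i(T\cap B_m)]\ \ge\ \frac{\eta\rho W}{4n}.
\end{equation}

\smallskip\noindent{\em Step 4: a feasible bonus.}
Suppose that $F$ and $G$ hold and that $T$ is not empty. In the main
phase, the reserve is touched only in rounds $l$ that are not good,
when it loses a fraction $1/l$ of its value to the host. By induction
over the rounds $l=M,\ldots,m$, we have
$v_h(A_l)\ge(1-\Delta)a\ge a/2$, and every round that is not risky for
$h$ is good. In particular, round $m$ is good. Let
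\[ q=\frac{\eta\lambda}{1600\,m\rho}. \]
As $\lambda/(m\rho)\le2n^{-1/10}$, we have $q\le1$. We show that a
$q$-portion $X$ of $T\cap B_m$ is a feasible bonus. It lies in
$C_i\cap R_m$. Since $a\ge\eta\theta\ge\eta/(2n)$, we have
$n^{-3}\le a/(16m)$. So (\ref{eq:conc}) gives
\begin{equation}\label{eq:cost}
v_h(X)\ \le\ \frac{\eta\lambda\,v_h(T)}{1600\,m}+\frac a{16m}.
\end{equation}
As $i$ is light, $v_h(T)\le8\theta/W$ by (\ref{eq:cheap}).

In the cautious version, $\lambda\le W$. The first term in
(\ref{eq:cost}) is then at most $\eta\theta/(200m)\le a/(16m)$, so $X$
is feasible.

In the bold version, $\lambda\le\theta n$. The first term in
(\ref{eq:cost}) is then at most $z=a\,n\,v_h(T)/(1600m)$, and it
suffices to show that $z\le z_m$. As $T\subseteq C_i$, $z$ is at most
the first expression in the definition of $z_m$. For the second, note
that the sum of $1/l$ over the good rounds with $m<l\le2m$ is at least
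$\frac12-\Delta\ge\frac14$. Summing (\ref{eq:account}) over the good
rounds before round $m$, and using $F$, gives
\[ u_m-u_M\ \ge\ \frac a8\cdot\frac1{2m}\cdot\frac14
-\frac a{1600}\cdot\frac{12}m\ \ge\ \frac a{128m}. \]
Hence $(m-1)(u_m-u_M)\ge a/256$. On the other hand, $n/m\le n^{1/20}$
and $v_h(T)\le8n^{-1/4}$, so $z\le a/256$. Thus $X$ is again feasible.

In either version, agent $i$ receives at least $q\,v_i(T\cap B_m)$
whenever $F$ and $G$ hold. By (\ref{eq:both}), their expected value is
at least $q\eta\rho W/(4n)=\Omega(\lambda W/(mn))$.
\pfend

\section{Competitive analysis}

We can now match both lower bounds by choosing one of our procedures at
random before anyone arrives.

\begin{theorem}
Consider randomized procedures with two seats, for agents who report
piecewise constant densities and may be given disconnected pieces.
\begin{enumerate}
\item Among procedures that are weakly proportional and immediately
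envy free, the optimal random order ratio is $\Theta(\sqrt{n/\log n})$.
\item Among procedures that are weakly proportional, the optimal
random order ratio is $\Theta((n/\log n)^{1/3})$.
\end{enumerate}
The same bounds hold for the optimal ratio on the worst distribution,
whether or not the procedure knows the distribution.
\end{theorem}
\pf
The lower bounds are Propositions~\ref{prop:lowef}
and~\ref{prop:lowwp}. It remains to prove the upper bounds in random
order. For any fixed distinct labels, we show that one of the
procedures being mixed has expected welfare $\Omega(W/Q)$, where $Q$
is the ratio claimed. Fairness follows from
Propositions~\ref{prop:equal}, \ref{prop:first} and~\ref{prop:fair}.

For the first part, let $Q=\sqrt{n/\log n}$. We run equal shares or
the cautious chosen host procedure, each with probability $\frac12$.
If $W\le Q$, equal shares has expected welfare $1\ge W/Q$. Otherwise
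Proposition~\ref{prop:chosen} applies with $\lambda\ge Q$, and gives
$\Omega(QW\log n/n)=\Omega(W/Q)$.

For the second part, let $Q=(n/\log n)^{1/3}$. We run equal shares,
the first host procedure or the bold chosen host procedure, each with
probability $\frac13$. If $W\le Q$, equal shares again suffices. If
$W>Q$ and $\theta n\le Q^2$, then $W/(\theta n)\ge1/Q$, and
Proposition~\ref{prop:first} gives $\Omega(W/Q)$. If $W>Q$ and
$\theta n>Q^2$, then Proposition~\ref{prop:chosen} applies with
$\lambda\ge Q^2$, and gives $\Omega(Q^2W\log n/n)=\Omega(W/Q)$.
\pfend

The lower bounds do need the agents' visits to overlap. With one seat,
we can give the agent $i$ in round $m$ both $C_i\cap R_m$ and a random
$\frac1m$-portion of $R_m$. This has both fairness properties. For any
point, there is a constant probability that its runner-up is in the
sample, that its best agent arrives between positions $n/4$ and $n/2$,
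and that the point remains until then. The random order ratio with one
seat is thus constant.

\section{Related work}

The model and both fairness properties are due to Walsh
\cite{walsh10,walsh}. His bound of $n^2$ is the only earlier bound we
know on the utilitarian ratio under these properties. Aleksandrov and
Walsh survey online fair division more broadly \cite{aw}. Offline,
Caragiannis {\it et al.} show that the utilitarian price of
proportionality for a cake is $\Theta(\sqrt n)$ \cite{ckkk}. The mix
of specialists and uniform agents in our lower bounds comes from their
work.

Without fairness constraints, sampling gives constant ratios for many
allocation problems in random order \cite{dynkin,kp,krtv}. Our claims
are a direct use of this idea. Oliveira, Singh and Singla prove
prophet inequalities for divisible items \cite{oss}. Fairness has
recently been brought into prophet inequalities by changing the
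objective \cite{dfm,hmp}. We keep the utilitarian objective, and
impose fairness as a constraint on every run. En {\it et al.} bound
the price of a different fairness constraint in online resource
allocation \cite{eflm}. Gkatzelis, Psomas and Tan also study welfare
under a fairness constraint with normalized valuations, but there the
goods arrive rather than the agents \cite{gpt}. Other models of
arriving agents let earlier allocations grow \cite{kps} or be partly
taken back \cite{lll}. Neither is possible once an agent has departed.

\section{Conclusions}

With two agents present at a time, the order $n^2$ in Walsh's bound
cannot be improved by a deterministic weakly proportional procedure
facing worst case arrivals. With random arrivals and randomized
procedures, it can be improved to $\sqrt{n/\log n}$ and no further
while keeping both weak proportionality and immediate envy freeness.
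Giving up the latter improves it to $(n/\log n)^{1/3}$ and no further.
Even this mild form of envy freeness thus has a polynomial cost.

Several questions remain. Proposition~\ref{prop:lowef} shows that a
constant number of extra seats does not help when both properties are
required. However, the proof of Proposition~\ref{prop:lowwp} is
specific to two seats, and we have not determined either optimal ratio
for $k\ge3$. Our lower bounds use exact fairness, so approximate
fairness may be much cheaper. Finally, we do not know whether the same
ratios can be achieved with connected pieces, or with a bounded number
of queries to each agent.

\end{document}
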